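\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Star}{\mathrm{Star}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\rd}[1]{\lfloor #1\rfloor_2}
\newcommand{\one}{\mathbf{1}}

\title{Secretary Roommate Matching With No Rejections:\\ Nearly Tight Bounds for Every Room Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online roommate matching, $mc$ persons arrive in uniformly random order, and each must be placed at once in one of $m$ rooms with $c$ beds. Persons have non-negative additive utilities for rooms and for roommates. Earlier work gives a $7.96$-competitive algorithm for $c=2$ and an $O(c^2)$-competitive algorithm in general. We determine the optimal competitive ratio for all $m$ and $c$, up to powers of $\log\log m$: it is $\min\{c,\log m\}$. Every online algorithm has ratio $\Omega(\min\{c,\log m/\log\log m\})$, even for $0/1$ utilities, so no constant ratio holds for all room sizes. We give a polynomial-time $O(c)$-competitive algorithm, and an $O(\log m\,(\log\log m)^4)$-competitive algorithm that solves one instance of the NP-hard offline problem. For a given number of rooms, the second guarantee depends neither on the room size nor on the number of persons.
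\end{abstract}

\section{Introduction}
Students are assigned to dormitories, and employees to teams, as they show up. Such decisions are hard to revise, nobody can be turned away, and the value of a place depends on who else is there. The online roommate market of Huzhang et al.~\cite{HHZB} models this situation. Utilities are arbitrary non-negative numbers, the arrival order is uniformly random, and the goal is to maximize social welfare.

For rooms with two beds, Huzhang et al.\ gave a constant-competitive algorithm. Goyal~\cite{Goyal} improved the ratio to $7.96$ in a study of secretary matching with no rejections, and asked for lower bounds in this setting. For rooms with $c$ beds, Huzhang et al.\ obtained the ratio $O(c^2)$. These works leave open whether larger rooms really make the problem harder.

The difficulty with large rooms is that a good group must be started before most of its members have been seen. An optimal allocation of the early arrivals can be a poor guide, since it may owe its value to coincidences that will not recur. We show that such coincidences rule out a constant competitive ratio. We also show that the damage they do is nearly logarithmic in the \emph{number} of rooms, however large the rooms are.

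\subsection{Related Work}
Korula and P\'al~\cite{KP} gave an $8$-competitive algorithm for bipartite secretary matching with rejections. The optimal asymptotic ratios are $e$ for bipartite graphs~\cite{KRTV} and $12/5$ for general graphs~\cite{EFGT}. The offline roommate market is due to Chan et al.~\cite{Chan}. With groups of three or more, maximizing welfare is NP-hard even for $0/1$ mutual utilities; see Levinger et al.~\cite{LHSA}, who give an approximation ratio linear in the group size. Online coalition formation has been studied under adversarial arrivals~\cite{FMMSZ} and random arrivals~\cite{BR}. Derakhshan et al.~\cite{DGRWW} prove an $\Omega(\log k)$ lower bound for random-order correlation clustering with $k$ clusters, which is a minimization problem.

For secretary problems with general downward-closed constraints on $n$ elements, Babaioff et al.~\cite{BIK} proved an $\Omega(\log n/\log\log n)$ lower bound. Polylogarithmic upper bounds are known for additive and XOS objectives~\cite{Rub,RS}. Mutual utilities are complementary, so they are not of this form. Feldman and Izsak~\cite{FI} allow complementarities, with ratios that depend on the supermodular degree.

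We borrow several ideas. Our lower bound uses the Poisson-tail phenomenon of~\cite{BIK} inside a random intersection graph. The upper bound uses description-length arguments in the spirit of sample compression~\cite{LW}, multiplicative corrections as in~\cite{Lit,HR}, and the reduction from weighted to unweighted matchings of~\cite{CS}. The rounding in Section~\ref{sec:alg3} is a form of the planting trick~\cite{AC}.

\subsection{Our Contributions}
Let $R(m,c)$ be the best competitive ratio of a randomized online algorithm, with unrestricted running time, for $m\ge2$ rooms of $c\ge2$ beds each and non-negative utilities.
\begin{enumerate}
\item We prove $R(m,c)=\Omega(\min\{c,\log m/\log\log m\})$ (Theorem~\ref{thm:lower}). This holds for $0/1$ mutual utilities and zero room valuations, and even if rejections are allowed.
\item We give a simple polynomial-time $O(c)$-competitive algorithm (Theorem~\ref{thm:small}). Together with the lower bound, this shows $\sup_m R(m,c)=\Theta(c)$.
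\item Our main result is $R(m,c)=O(\log m\,(\log\log m)^4)$ for every $c$ (Theorem~\ref{thm:main}). The algorithm solves one offline instance and otherwise uses polynomially many arithmetic operations.
\end{enumerate}
The bounds differ by a factor $O((\log\log m)^5)$ at most. In particular, a family of markets admits a constant ratio if and only if $\min\{m,c\}$ is bounded on it.

\section{Model and Preliminaries}
In asymptotic bounds, $\log x$ means $\max\{1,\log_2x\}$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Powers of two may have negative exponents, and $\rd{x}$ is $x$ rounded down to a power of two, with $\rd{0}=0$. Put $\ell=\log_2m$.

\subsection{No-Rejection Roommate Matching}
There are $m$ rooms with $c$ beds each, and $n=mc$ persons who arrive in uniformly random order. An arriving person $u$ reveals a non-negative valuation for each room and a mutual utility $w_{uy}=w_{yu}\ge0$ with each earlier person $y$. She must then be given a free bed, irrevocably. The welfare is the sum of the valuations of the assigned rooms and of $w_{uy}$ over all pairs of roommates. An algorithm is $\beta$-competitive if, on every instance, its expected welfare is at least $1/\beta$ times the optimum. We treat the $w_{uy}$ as edge weights.

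We use one published result~\cite{KP}. Suppose a known number of vertices arrive in uniformly random order, and each can be rejected or matched to a free offline vertex, with non-negative edge weights. Then a polynomial-time algorithm obtains in expectation at least $1/8$ of the maximum weight of a matching. We call this algorithm \textsc{KP}.

\subsection{A Relaxed Problem}
In the \emph{relaxed problem}, a set $V$ of at most $mc$ persons arrives in random order, and $|V|$ is known. There are no room valuations, and every positive weight is a power of two. Persons may be rejected, and every room has $c$ \emph{anchor beds} and $c$ \emph{guest beds}. The benchmark $\OPT$ is the largest total weight inside $m$ disjoint subsets of $V$ of size at most $c$.

\begin{lemma}\label{lem:relax}
A $\beta$-competitive algorithm for the relaxed problem yields an $O(\beta)$-competitive algorithm with no rejections.
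\end{lemma}
\begin{proof}
Let $V$ be the first $\lfloor n/2\rfloor$ arrivals. Any given person or pair lies in $V$ with constant probability. Simulate on $V$ one of two algorithms, chosen by a fair coin: the relaxed algorithm with weights $\rd{w_{uy}}$, or \textsc{KP} on the room valuations with $c$ beds per room.

Independently, choose $\lfloor m/2\rfloor$ random rooms and $c$ random beds among the $2c$ in each. A person whom the simulation sends to a chosen bed really goes to that room. The rest of $V$ go to the other rooms, which have at least $n/2$ beds. Later arrivals take any free beds. A simulated assignment survives with probability at least $1/6$, and a simulated pair of roommates with probability at least $1/18$. So we obtain a constant fraction of the optimal room valuations and an $\Omega(1/\beta)$ fraction of the optimal mutual utilities.
\end{proof}

All our algorithms are for the relaxed problem. Let $W$ be the total edge weight on $V$, and $\deg(u)$ the total weight at $u$. We cut the arrival sequence into four consecutive groups $X,Y,X',Y'$ with multinomial sizes, so that each person's group is uniform and independent of the others. Each person also receives an independent uniform \emph{key} in $[0,1]$.

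The persons of $X\cup Y$ are observed and rejected. Some persons of $X'$, the \emph{anchors}, receive anchor beds. Finally, \textsc{KP} matches $Y'$ to guest beds, where the value of a bed to $y$ is the weight from $y$ to the anchors of its room. Our algorithms differ only in how they place anchors.

\subsection{Short Descriptions Generalize}
A \emph{level} is a power of two $\theta\le4W$. A \emph{code} is a random process that outputs a block, from a countable set, for each level in decreasing order. For an outcome $\tau$, let $K_\theta(\tau)$ be minus the natural logarithm of the probability of its block at level $\theta$, given its earlier blocks. The \emph{cost} of $\tau$ is $K(\tau)=\sum_\theta\theta K_\theta(\tau)$. Codes are used only in the analysis.

\begin{lemma}\label{lem:code}
Fix a code, a finite set $U$, and numbers $a_u^\theta(\tau)\in[0,\theta]$ for $u\in U$ that depend only on the blocks of levels at least $\theta$. Let $U'$ contain each element of $U$ independently with probability $1/2$. Then every random $\tau$, however it depends on $U'$, satisfies
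\[
\E\sum_\theta\sum_{u\in U}a^\theta_u(\tau)\le4\,\E\sum_\theta\sum_{u\in U'}a^\theta_u(\tau)+8\,\E K(\tau).
\]
\end{lemma}
\begin{proof}
Fix $\theta$. For a sequence $\pi$ of blocks down to level $\theta$, let $q(\pi)$ be its probability under the code, and let $\Delta(\pi)=\frac14\sum_{U}a_u^\theta(\pi)-\sum_{U'}a_u^\theta(\pi)$. Since $(1+e^{-x})/2\le e^{-x/4}$ on $[0,1]$, the variable $M=\sum_\pi q(\pi)e^{\Delta(\pi)/\theta}$ has mean at most $1$. Hence $\E\ln M\le0$. The prefix $\pi$ of $\tau$ satisfies
\[
\Delta(\pi)\le\theta\ln M+\theta\sum_{\theta'\ge\theta}K_{\theta'}(\tau).
\]
Take expectations and sum over $\theta$, using $\sum_{\theta\le\theta'}\theta=2\theta'$.
\end{proof}

As a first application, anchors may be evaluated on $Y$ in place of $Y'$, provided that there are few of them. Fix a power of two $\eta$. Suppose each anchor $u$ is given a level at most $4\deg(u)$, and let $\Lambda$ be the sum of these levels. For a power of two $t$, room $r$ \emph{supports} $y$ at $t$ if its anchors of level at least $\eta t$ have total weight at least $t$ to $y$. Let $\nu_t(Y)$ be the largest number of persons of $Y$ that can be assigned to rooms supporting them at $t$, with at most $c$ per room. Define $\nu_t$ on other sets in the same way.

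\begin{lemma}\label{lem:guest}
The expected welfare $\ALG$ satisfies
$\E\sum_tt\,\nu_t(Y)\lesssim\ALG+(\ell\,\E\Lambda+W/m)/\eta$.
\end{lemma}
\begin{proof}
Condition on $Y\cup Y'$. Use the code which, at level $\theta$, declares each pair $(u,r)$ with $\theta\le4\deg(u)$ to be an anchor and its room, independently with probability $m^{-3}$. The actual anchors cost $O(\ell\Lambda+W/m)$. For each $t$, fix an assignment attaining $\nu_t(Y\cup Y')$ as a function of the anchors of level at least $\eta t$. Put $a_y^{\eta t}=\eta t$ if $y$ is assigned, and $0$ otherwise. Lemma~\ref{lem:code} gives
\[
\E\sum_tt\,\nu_t(Y)\le4\,\E\sum_tt\,\nu_t(Y')+O(\ell\,\E\Lambda+W/m)/\eta .
\]
Now match $Y'$ to guest beds greedily, in decreasing order of value. For each $t$, the chosen pairs of value at least $t$ form a maximal matching among all such pairs, so there are at least $\nu_t(Y')/2$ of them. This matching has value at least $\frac14\sum_tt\,\nu_t(Y')$, and \textsc{KP} obtains an eighth of that.
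\end{proof}

\section{The Lower Bound}
Let $k\le c$ be the largest integer with $400(2k)^k\le\sqrt m$. We may assume $k\ge2$, since otherwise $m$ is bounded. Then $k=\Theta(\min\{c,\log m/\log\log m\})$. Put $\Delta=4(2k)^k$.

Create $\Delta n$ \emph{clubs}. Each person joins each club independently with probability $1/n$. A person is \emph{busy} if she joins more than $\sqrt m$ clubs, which has probability at most $\Delta/\sqrt m\le1/100$. Two persons have mutual utility $1$ if they share a club and neither is busy. All other utilities and valuations are zero.

\begin{lemma}\label{lem:offline}
The expected optimal welfare is at least $n(k-1)/12$.
\end{lemma}
\begin{proof}
Scan the clubs, selecting each one that has exactly $k$ members and is disjoint from those already selected. Stop after $q=\lfloor n/2k\rfloor$ selections. At least $n/2$ persons are always unused, so each scanned club is selected with conditional probability at least
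\[
(n/2k)^k\,n^{-k}(1-1/n)^{n}\ge1/\Delta .
\]
By Markov's inequality, we reach $q$ selections with probability at least $1-q/n\ge3/4$. The selected clubs fit in the rooms, because $m\lfloor c/k\rfloor\ge q$. A busy person destroys at most $k-1$ of their pairs. Since $q\ge n/4k$, the expected welfare is at least $\frac34q\binom k2-\frac{n(k-1)}{100}\ge\frac{n(k-1)}{12}$.
\end{proof}

\begin{lemma}\label{lem:online}
Every online algorithm has expected welfare at most $10.5\,n$. This holds even if it may reject persons and is shown each person's clubs on arrival.
\end{lemma}
\begin{proof}
The memberships of an arriving person are independent of the past. Say that a pair (club, room) is \emph{activated} when a second non-busy member of the club enters the room.

Consider one arrival. At most $c\sqrt m$ clubs have a non-busy member in room $r$. Let $N_r$ be the number of these that the new person joins. Then $\E\binom{N_r}3\le(c\sqrt m/n)^3=m^{-3/2}$. She activates at most $\max_rN_r\le2+\sum_r\binom{N_r}3$ pairs, which is at most $3$ in expectation.

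Given the history up to an activation, the number $J$ of later members of the club is binomial, with at most $n$ trials and success probability $1/n$. So the activated pair accounts for at most $\E\binom{2+J}2\le3.5$ units of expected welfare. Every unit of welfare is accounted for by some activated pair.
\end{proof}

\begin{theorem}\label{thm:lower}
$R(m,c)=\Omega(\min\{c,\log m/\log\log m\})$, even with $0/1$ mutual utilities, zero room valuations, and rejections allowed.
\end{theorem}
\begin{proof}
Average the guarantee of a $\beta$-competitive algorithm over the random instance. Lemmas~\ref{lem:offline} and~\ref{lem:online} give $\beta\ge(k-1)/126$.
\end{proof}

\section{Small Rooms}
\textsc{Alg1} gives the persons of $X'$ distinct, uniformly random anchor beds. We write $\ALG_i$ for the expected welfare of \textsc{Alg}$i$. Let $\Star$ be the maximum of $\sum_yw_{y\pi(y)}$ over partial maps $\pi:V\to V$ without fixed points in which every person has at most $c$ preimages.

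\begin{lemma}\label{lem:star}
$\Star+W/m\lesssim\ALG_1$.
\end{lemma}
\begin{proof}
A given pair lies in $X'$ and shares a room with probability $\frac1{16}\cdot\frac{c-1}{mc-1}\ge\frac1{32m}$. This gives the term $W/m$.

Fix an optimal $\pi$. Call $y$ a \emph{candidate} if $y\in Y'$ and $\pi(y)\in X'$, which has probability $1/16$. Condition on the groups and fix a candidate $y$. The expected number of candidates whose image is in the room of $\pi(y)$ is at most $c+|V|/m\le2c$. If this number is at most $4c$, which has probability at least $1/2$, assign a quarter of $y$ to that room. The result is a feasible fractional assignment to guest beds, of expected value at least $\Star/128$. Some integral assignment is at least as good, and \textsc{KP} obtains an eighth of its value.
\end{proof}

\begin{theorem}\label{thm:small}
There is a polynomial-time $O(\min\{c,m\})$-competitive algorithm with no rejections.
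\end{theorem}
\begin{proof}
Mapping each person to her best roommate in an optimal allocation shows $\OPT\le c\cdot\Star$. Also $\OPT\le W$. Apply Lemmas~\ref{lem:star} and~\ref{lem:relax}.
\end{proof}

\section{Rooms of Any Size}
We compute an optimal allocation $\sigma$ of $X\cup Y$. \textsc{Alg2} sends new persons to rooms in which $\sigma$ would give them good roommates. By Lemma~\ref{lem:code}, this works if $\sigma$ can be approximated by a cheap description. Multiplicative weights give such an approximation, but they need about $\log m$ updates to single out a room, and each update takes about $\log m$ bits to name. That would lead to the ratio $\log^2m$.

To save one logarithm, we first shortlist rooms by a process that we call the \emph{plan}. An update of the plan either makes a large step or concerns a room with a high score. Such a room is cheap to name unless there are many high scores. If there are many, \textsc{Alg3} gains welfare by choosing among them at random. Persons are processed in decreasing order of level. This keeps the description of the many light persons from being charged to the few heavy ones, and it removes the dependence on $c$.

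Set
\[
\lambda=\lceil\log_2\ell\rceil,\qquad\rho=\rd{C_0\ell\lambda^3},\qquad\eta=\rd{\rho/(512\lambda)},
\]
where $C_0$ is a large constant. Implicit constants do not depend on $C_0$. By Theorem~\ref{thm:small} we may assume that $m$ is large. Terms $o(1)$ tend to zero as $m\to\infty$, uniformly in $c$ and in the instance. We will use $\ell/\eta=o(1)$ and $\rho/\eta\lesssim\lambda$.

\subsection{The Sample Allocation}
Ties in the choice of $\sigma$ are broken by keys, without regard to the split into $X$ and $Y$. Let $\val$ be the welfare of $\sigma$, so that $\E\,\val\ge\OPT/4$. Let $x_u$ be the weight from $u$ to her roommates in $\sigma$, and define
\[
b_r=\sum_{\sigma(u)=r}x_u,\qquad t_y=\rd{x_y/\rho},\qquad\Err=\frac{\ell\lambda^2\,\val}{\rho}+\frac{\ell W}{m}.
\]
A person $y\in Y$ is \emph{regular} if $x_y>0$, $x_y\ge b_{\sigma(y)}/(32c)$, and no edge from $y$ to a roommate exceeds $t_y$. An edge $uy$ of positive weight is \emph{useful} if $u\in X$, $y$ is regular, $\sigma(u)=\sigma(y)$ and $x_u\ge x_y$. Its \emph{class} is $\min\{t_y/w_{uy},2^\lambda\}\in\{1,2,4,\dots,2^\lambda\}$. A \emph{$d$-edge} is a useful edge of class $d$.

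Call $u\in X$ \emph{relevant} for $d$ if her $d$-edges have total weight at least $x_u/(64\lambda)>0$. In that case let $\theta_u$ be a quarter of this weight, rounded down to a power of two. Let $\Theta_d$ be the sum of $\theta_u$ over the persons relevant for $d$.

\begin{lemma}\label{lem:classes}
$\E\,\val\lesssim\rho\,\Star+\sum_d\E\,\Theta_d$.
\end{lemma}
\begin{proof}
Given $X\cup Y$ and the keys, the roommate edges $uy$ with $u\in X$, $y\in Y$ and $x_u\ge x_y$ have expected weight at least $\val/4$. We discard some of them, using $\sum_rb_r=2\val$.

Persons $y$ with $x_y<b_{\sigma(y)}/(32c)$ account for at most $\val/16$. If $y$ has a roommate edge of weight $w>t_y$, then $x_y<2\rho w$, so such persons account for at most $2\rho\,\Star$. The $d$-edges of persons not relevant for $d$ weigh at most $(\lambda+1)\cdot2\val/(64\lambda)\le\val/16$ over all $d$. What remains weighs at most $8\sum_d\Theta_d$.
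\end{proof}

From now on fix $d$, and put $B=\rho d$. A \emph{row} is a pair $(y,\mu)$, where $y\in Y$ and $\mu\le\deg(y)$ is a power of two. An \emph{entry} $e=(y,\mu,r)$ consists of a row and a room. Rows and rooms are both called \emph{lines}, so every entry lies on two lines. The \emph{size} of row $(y,\mu)$ is $\mu$, and the size of room $r$ is $\kappa_r=\rd{b_r/B}$. Person $u$ \emph{touches} $(y,\mu,r)$ if $w_{uy}=\mu$, or if $d=2^\lambda$ and $0<w_{uy}\le\mu$.

The \emph{true entry} of a regular $y$, and of each $d$-edge $uy$, is $(y,t_y/d,\sigma(y))$. Let $S$ be the sum of $\mu$ over true entries. Then
\begin{equation}\label{eq:sizes}
S\le2\val/B,\qquad\sum_r\kappa_r\le2\val/B .
\end{equation}
If $uy$ is a $d$-edge of a relevant $u$, then $u$ touches its true entry $(y,\mu,r)$, and
\begin{equation}\label{eq:range}
\theta\le\kappa_r,\qquad\frac{\kappa_r}{64c}\le\mu\le\frac{\theta}{\eta d}
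\end{equation}
holds with $\theta=\theta_u$. For the first inequality, the $d$-edges of $u$ weigh at most $b_r/B$. For the second, $\mu>x_y/2B$ and $y$ is regular. For the third, $d\mu\le x_u/\rho\le512\lambda\theta_u/\rho$.

\subsection{The Plan}
\paragraph{State.} Every entry has a number $z(e)$, initially $m^{-2}$. Every line has a counter, initially $0$. A line is \emph{closed} once its counter reaches its size, and \emph{open} before that. Put $h_0=10d\lambda$. An entry is \emph{listed} if $z(e)>2^{-h_0}$. Otherwise its \emph{depth} is the $h\in\{h_0,2h_0,4h_0,\dots\}$ with $2^{-2h}<z(e)\le2^{-h}$. Let
\[
T_h=2^{h/(2d)},
\]
which is an integer and at least $\ell^5$. The numbers $z(e)$ never decrease, so at most $\lambda$ depths occur. If $d=2^\lambda$, all entries are listed from the start, and none of the bids or marks below is ever made.

\paragraph{Visits and bids.} Let $U=X\cup X'$, and let $W_u$ be the weight from $u\in U$ to $Y$. Person $u$ is \emph{visited} at each level $\theta\in[W_u/m,W_u]$, so at most $\ell+1$ times. Visits are ordered by decreasing level and then by key.

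At a visit, let $I_h(r)$ be the set of entries of room $r$ and depth $h$ that $u$ touches, that satisfy~\eqref{eq:range}, and that lie on two open lines. The \emph{score} is $s_h(r)=\sum_{e\in I_h(r)}\mu z(e)$. Call $(h,r)$ \emph{eligible} if $s_h(r)\ge\theta/T_h$, and put
\[
\gamma=\max_h\ \min\Big\{\theta,\sum_{r:\,(h,r)\text{ eligible}}s_h(r)\Big\}.
\]
The visit is \emph{rich} if $\gamma=\theta$.

Person $u$ makes a \emph{bid} of value $\gamma$ if $\gamma$ exceeds $1000$ times the value of her previous bid (taken as $0$ if there is none). To form it, take the first maximizing $h$ and its eligible rooms, keeping only the first $T_h$ if there are more. Scale the numbers $\mu z(e)$ on their sets $I_h(r)$ by a common factor, to obtain \emph{amounts} $a(e)\le\mu z(e)$ with sum $\gamma$.

A bid involves at most $T_h\gamma/\theta$ rooms. Hence the numbers $(\theta/\gamma)a(e)$ total at most $T_h2^{-h}\mu\le\mu$ on a row, and at most $\theta\le\kappa_r$ on a room. So they, and also the amounts themselves, put at most its size on any line.

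\paragraph{Marks.} The state changes only through \emph{marks}, which take effect at the end of a visit. There are two kinds.
\begin{itemize}
\item A \emph{strike} is allowed if a bid was made. It adds $(\theta/\gamma)a(e)$ to the counters of both lines of each entry $e$ of the bid.
\item A \emph{promotion} of $(h,r)$ is allowed if the visit is not rich and $s_h(r)>0$. It multiplies $z$ on $I_h(r)$ by $\phi=\min\{2\theta/s_h(r),T_h\}$. Here $\phi\ge2$, because $s_h(r)<\theta$. The promotion is \emph{large} if $\phi=T_h$.
\end{itemize}

\paragraph{Packings.} A \emph{packing} of a set of bids keeps a part of each amount, so that each line carries at most $2B$ times its size. Its value is the total kept. The \emph{greedy packing} takes the bids in a given order. It calls a line \emph{full} once the line carries at least $B$ times its size, and keeps those amounts of the current bid whose two lines are not yet full.

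If a greedy packing has value $H$, its full lines have total size at most $2H/B$. Every amount it discards lies on a full line. Therefore
\begin{equation}\label{eq:greedy}
\text{every packing of the same bids has value at most }H+2B\cdot2H/B=5H .
\end{equation}

\paragraph{Construction.} After seeing $X$ and $Y$, go through the visits of the persons of $X$. At the visit of $u$ at level $\theta$:
\begin{enumerate}
\item If $u$ bids, add the bid to a greedy packing. If less than half of its value is kept, make a strike.
\item Suppose that $u$ is relevant, $\theta=\theta_u$, and the visit is not rich. If, for some $h$, the $d$-edges of $u$ with true entry in $I_h(\sigma(u))$ weigh at least $\theta/\lambda$, promote $(h,\sigma(u))$ for one such $h$.
\end{enumerate}
The \emph{plan} consists of the room sizes and the marks. Visits of $X'$ carry no marks, so the bids of a person of $X'$ can be computed from the plan when she arrives.

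Let $H_X$ be the value of the packing built above. Let $\Gamma\ge H_X$ be the total value of all bids of $U$, and let $Z$ be the final value of $\sum_e\mu z(e)$.

\begin{lemma}\label{lem:plan}
\textup{(a)} The levels of the strikes sum to at most $8H_X/B$. The bids of $X$ have total value at most $3H_X$. The $d$-edges whose true entry ends up on a closed line weigh at most $32H_X$.

\textup{(b)} The promotions satisfy $\sum\theta\log_2\phi\le2\lambda\ell S$. The levels of the large promotions sum to at most $2d\lambda^2S$. Moreover, $Z\lesssim W/m+\lambda\ell S$.
\end{lemma}
\begin{proof}
(a) Strikes affect only open lines, so no counter exceeds twice the size of its line. A strike adds more than $\theta/2$ to the counters of full lines, and these lines have total size at most $2H_X/B$. This proves the first claim. A bid that is not struck is at least half kept, and a struck bid has value at most its level. This proves the second claim.

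The counters sum to at most $16H_X/B$, which bounds the total size of the closed lines. The $d$-edges with true entry on a given line weigh at most $2B$ times its size: the weight is at most $x_y\le2B\mu$ for a row, and at most $b_r\le2B\kappa_r$ for a room. This proves the third claim.

(b) Since $2^{-h}T_h\le1$, every $z(e)$ stays in $[m^{-2},1]$. A promotion multiplies $z$ by $\phi$ on true entries whose values of $\mu$ sum to at least $\theta/\lambda$. This gives the first claim. An entry leaves its depth after at most $2d$ large promotions, so it takes part in at most $2d\lambda$ of them. This gives the second. Finally, $\sum_e\mu z(e)$ starts at no more than $4W/m$, and a promotion adds at most $2\theta$.
\end{proof}

\begin{lemma}\label{lem:cost}
There is a code, depending only on the instance, $d$, $Y$, $U$ and the keys, in which the plan has cost at most $o(1)\Gamma+O(\Err)$. Its blocks of levels at least $\theta$ determine the states and bids at those levels.
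\end{lemma}
\begin{proof}
At level $\theta$, the code first declares each undeclared room to have size $\theta$, with probability $m^{-3}$. It then goes through the visits of all of $U$ at this level. It can follow the state, because these visits involve only rooms with $\kappa_r\ge\theta$. It strikes a bid with probability $m^{-3}$. Independently, it makes at most one promotion per visit, choosing an allowed $(h,r)$ with probability
\[
m^{-3}+\one[(h,r)\text{ eligible}]\,\frac{s_h(r)}{\theta\ell^2}.
\]
These probabilities sum to at most $\lambda/m^2+\lambda\gamma/(\theta\ell^2)\le1/2$.

First consider the declarations and marks that are not made. Since $-\ln(1-p)\le2p$ for $p\le1/2$, they cost at most $O(W/m)+(2\lambda/\ell^2)\sum_{\text{visits}}\gamma$. At a visit of $u$, the number $\gamma$ is at most $1000$ times the total value of her bids. So the last term is $O(\lambda/\ell)\Gamma$.

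A declaration, a strike or a large promotion costs $O(\ell\theta)$. By~\eqref{eq:sizes} and Lemma~\ref{lem:plan}, together they cost $O(\Err+\ell H_X/B)$, and $\ell/B=o(1)$. Any other promotion has $s_h(r)=2\theta/\phi>\theta/T_h$, so it is eligible. It costs at most $\theta\ln(\phi\ell^2/2)\lesssim\lambda\theta\log_2\phi$. These costs sum to $O(\lambda^2\ell S)=O(\Err)$.
\end{proof}

Let $H'$ be the value of the greedy packing of the \emph{last} bids of the persons of $X'$, taken in order of arrival.

\begin{lemma}\label{lem:bids}
$\E\Gamma\lesssim\E H'+\E\,\Err$.
\end{lemma}
\begin{proof}
Condition on $Y$, $U$ and the keys. Then each of $X$ and $X'$ is a random half of $U$. Let $K$ be the cost of the plan. Apply Lemma~\ref{lem:code} with $U'=X$, letting $a_u^\theta$ be the value of the bid of $u$ at level $\theta$, if any. With Lemma~\ref{lem:plan}(a), this gives $\E\Gamma\le12\E H_X+8\E K$.

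Let $H_U$ be the value of the greedy packing of all bids of $U$ in visiting order. By~\eqref{eq:greedy}, $H_X\le5H_U$. Bids that are not last have total value at most $\Gamma/1000$. So, by~\eqref{eq:greedy} again, the part of $H_U$ that comes from $X'$ is at most $5H'+\Gamma/1000$.

The part of a level-$\theta$ bid kept in this packing depends only on the blocks of levels at least $\theta$. Lemma~\ref{lem:code} with $U'=X'$ therefore gives $\E H_U\le20\E H'+\E\Gamma/250+8\E K$. Altogether,
\[
\E\Gamma\le1200\,\E H'+0.24\,\E\Gamma+488\,\E K,
\]
and Lemma~\ref{lem:cost} completes the proof.
\end{proof}

\subsection{Following the Sample Allocation}
\textsc{Alg2} uses neither $d$ nor the plan. Each regular $y$ has a \emph{charge}, initially $0$, and is \emph{live} while her charge is below $x_y$. When $u\in X'$ arrives:
\begin{enumerate}
\item Find the largest power of two $\theta$ for which some room $r$ has the following property: the live $y$ with $\sigma(y)=r$ and $w_{uy}\le t_y\le\theta/\eta$ have total weight at least $\theta/4$ to $u$. If there is no such $\theta$, reject $u$.
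\item Otherwise $u$ \emph{selects} this level and one such room. Add $w_{uy}$ to the charge of each of those $y$.
\item Toss a coin with success probability $1/\rho$. If it succeeds and $r$ has a free anchor bed, place $u$ there with level $\theta$. Otherwise reject $u$.
\end{enumerate}
Let $F$ be the final total charge. The selected levels sum to at most $4F$. Selections and charges do not depend on the coins.

\begin{lemma}\label{lem:alg2}
$\E F\lesssim\rho\,\ALG_2+\ell W/m$.
\end{lemma}
\begin{proof}
Condition on everything but the coins. The charge of $y$ is at most $x_y+t_y\le2x_y\le4\rho t_y$. A regular $y$ in room $r$ has $t_y\ge b_r/(64c\rho)$. So a person who selects $r$ adds charge at least $\eta b_r/(256c\rho)$, and at most $512c\rho/\eta$ persons select $r$.

Let $L_y$ be the charge of $y$ that comes from placed anchors. Suppose that $u$ charges $y$ and that the coin of $u$ succeeds. By Markov's inequality, with probability at least $1/2-512/\eta\ge1/3$, fewer than $c$ other successful persons select her room and they charge $y$ at most $8t_y$. Then $u$ is placed and $L_y\le9t_y$. Hence $\E\min\{L_y,t_y\}$ is at least $1/(27\rho)$ times the charge of $y$.

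Room $\sigma(y)$ supports $y$ at every power of two $t\le\min\{L_y,t_y\}$. Therefore $\E\sum_tt\,\nu_t(Y)\ge F/(27\rho)$. Also $\E\Lambda\le4F/\rho$. Remove the conditioning and apply Lemma~\ref{lem:guest}, using $\ell/\eta=o(1)$ and $\rho/\eta\lesssim\lambda$.
\end{proof}

The next lemma is the central dichotomy. If the sample allocation is valuable, then following it works or the bids are large.

\begin{lemma}\label{lem:dichotomy}
$\E\,\Theta_d\lesssim\E[F+\Gamma+\Err]$.
\end{lemma}
\begin{proof}
We first build a cheap approximation of $\sigma$ on the listed entries. A \emph{target} is the true entry of a person who is still live when \textsc{Alg2} ends. An entry $(y,\mu,r)$ is \emph{present} at level $\theta$ if it is listed after the visits of that level and $\eta d\mu\le\theta$. Each entry is present during an interval of levels. When it first becomes present, it receives the number $\psi(e)=2^{-h_0}/\ell$.

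Go through the levels in decreasing order. For $u\in U$ visited at level $\theta$ and a room $r$, consider the present entries $e=(y,\mu,r)$ that $u$ touches. Let $Q(u,r)$ be the sum of $w_{uy}\psi(e)$ over them, and $P(u,r)$ the sum of $w_{uy}$ over the targets among them. Apply the following \emph{corrections} to these entries for as long as possible.
\begin{itemize}
\item If $P(u,r)\ge\theta$ and $Q(u,r)<\theta/2$, multiply each $\psi(e)$ by $(3/2)^{w_{uy}/\mu}$.
\item If $P(u,r)<\theta/4$ and $Q(u,r)\ge\theta/2$, multiply each $\psi(e)$ by $(2/3)^{w_{uy}/\mu}$.
\end{itemize}

\emph{There are few corrections.} Consider the potential
\[
\Phi=\sum_{e\text{ present}}\mu\,\psi(e)-\sum_{e\text{ present target}}\mu\ln\psi(e).
\]
Every entry contributes a positive term, so the departure of an entry lowers $\Phi$. An arriving entry has $\psi(e)\le z(e)/\ell$. By Lemma~\ref{lem:plan}(b), arrivals therefore add at most
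\[
Z/\ell+(h_0+\lambda)S\lesssim W/m+d\lambda S
\]
in total. Since $w_{uy}\le\mu$, convexity shows that a correction changes $\Phi$ by at most $Q/2-P\ln\frac32$ in the first case, and by at most $-Q/3+P\ln\frac32$ in the second. Both are below $-\theta/16$. So each level terminates, and the levels of all corrections sum to $O(W/m+d\lambda S)$.

\emph{They are cheap to describe.} Corrections within a level commute, so only their multiplicities matter. Extend the block of level $\theta$ in Lemma~\ref{lem:cost} by an independent multiplicity for each visited person, room and kind of correction. Multiplicity $j\ge0$ has probability $(1-m^{-3})m^{-3j}$. The extra cost is $O(\ell W/m+\ell d\lambda S)=O(\Err)$.

Let $N_\theta$ be the set of persons visited at level $\theta$ who have $Q(u,r)\ge\theta/2$ for some $r$ when the level ends. This set is determined by the blocks of levels at least $\theta$. Every $u\in N_\theta$ has $P(u,r)\ge\theta/4$ for some $r$. If also $u\in X'$, then $u$ selected a level of at least $\theta$ in \textsc{Alg2}. Indeed, each $y$ counted in $P(u,r)$ was live, has $\sigma(y)=r$, and satisfies $w_{uy}\le\mu\le t_y=d\mu\le\theta/\eta$. Thus $\sum_\theta\theta|N_\theta\cap X'|\le8F$. Conditioning on $Y$, $U$ and the keys, Lemma~\ref{lem:code} gives
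\begin{equation}\label{eq:N}
\E\sum_\theta\theta|N_\theta|\lesssim\E[F+\Gamma+\Err].
\end{equation}

\emph{Accounting.} Consider each relevant $u$ at her own level $\theta_u$. Those who are not visited at that level have $\theta_u<W_u/m$, and contribute at most $W/m$ to $\Theta_d$. Those whose visit is rich contribute at most $1000\Gamma$. Those whose visit has a promotion contribute at most $2\lambda\ell S\lesssim\Err$.

Let $u$ be any other relevant person. Her $d$-edges weigh at least $4\theta_u$. By~\eqref{eq:range} and the promotion rule, those whose true entry is unlisted and on two open lines at her visit weigh less than $\theta_u$. So one of the following three sets of her $d$-edges weighs at least $\theta_u$.
\begin{itemize}
\item Edges whose true entry is on a closed line. By Lemma~\ref{lem:plan}(a), such persons contribute at most $32\Gamma$.
\item Edges to persons $y$ who are not live at the end. Each such $y$ has charge at least $x_y$, so such persons contribute at most $F$.
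\item Edges whose true entry is a listed target. These entries are present by~\eqref{eq:range}, so $P(u,\sigma(u))\ge\theta_u$ and $u\in N_{\theta_u}$.
\end{itemize}
The last case is bounded by~\eqref{eq:N}.
\end{proof}

\subsection{Turning Bids Into Welfare}\label{sec:alg3}
A bid spreads small amounts over many entries. We collect $d$ bidders on one entry into a team. Independent coins would complete enough teams on average, but the completed teams of a room could be so correlated that they usually number zero and occasionally far exceed $c$. Planting one team in each room removes this problem.

\textsc{Alg3}$(d)$ builds the plan and draws, independently for each room $r$, a uniform point $\xi_r\in[0,4B\kappa_r]$. When $u\in X'$ arrives, it rejects her if she has no bid. Otherwise let her last bid have level $\theta$ and depth $h$, and put $T=T_h$ and $p_u=T^{-2}$.
\begin{enumerate}
\item Add the bid to the greedy packing that defines $H'$. Person $u$ \emph{applies} to each room in which her kept amounts total at least $\theta/(\ell T)$.
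\item For each kept amount $a(e)>0$ with $e=(y,\mu,r)$ in such a room, put $\zeta=\rd{a(e)/\mu}$. Add $u$ to the unfinished \emph{team} of $(e,\zeta)$, starting a new team if there is none. A team is finished when it has $d$ members. Its \emph{length} is $d\mu\zeta$. As the teams of room $r$ are started, they receive consecutive intervals of $[0,\infty)$ of these lengths.
\item Each room $r$ to which $u$ applies tosses an independent coin and \emph{accepts} her with probability $p_u$. It also accepts her if she has joined a team of $r$ whose interval contains $\xi_r$.
\item If some accepting room has a free anchor bed, place $u$ there with level $\theta$. Otherwise reject her.
\end{enumerate}

\begin{lemma}\label{lem:alg3}
$\E\Gamma\lesssim\rho\,\ALG_3(d)+\E\,\Err$.
\end{lemma}
\begin{proof}
Condition on everything but the coins and the points $\xi_r$. This fixes the teams. Call a team of room $r$ \emph{good} if it is finished and its interval lies in $[0,4B\kappa_r]$.

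\emph{Good teams are long in total.} Step 1 loses at most $\gamma/\ell$ of the kept part of a bid of value $\gamma$, since the bid involves at most $T\gamma/\theta$ rooms. So all teams together have length at least $(H'-\Gamma/\ell)/2$. An entry has at most one unfinished team for each power of two $\zeta\le z(e)$. So unfinished teams have total length at most $2dZ$, which is $O(\Err)$ because $d\le2\ell$.

The finished teams on a line have total length at most the amount it carries, hence at most $2B$ times its size. If some team of room $r$ extends beyond $4B\kappa_r$, the unfinished teams of $r$ are therefore longer in total than its finished teams. So the total length $G$ of the good teams satisfies
\begin{equation}\label{eq:good}
G\ge(H'-\Gamma/\ell)/2-O(\Err).
\end{equation}

\emph{A fractional assignment.} Fix a room $r$, and identify a team $g$ with its set of members. Each member $u$ has $\zeta_g\le2^{-h}=p_u^{\,d}$, where $h$ is the depth of her bid. Hence a good team satisfies $p_g:=\prod_{u\in g}p_u\ge\zeta_g$. The point $\xi_r$ hits it with probability
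\[
\pi_g=\frac{\mu\zeta_g}{4\rho\kappa_r}\ge\frac{\zeta_g}{256\rho c},
\]
by~\eqref{eq:range}. The $\pi_g$ sum to at most $1/2$ over the good teams of $r$.

Let $A$ consist of the applicants whose coin at $r$ succeeds, together with the members of the good team hit by $\xi_r$, if there is one. Let $P_0$ be the law of the set produced by the coins alone. The law of $A$ has density
\[
D(A)=1-\sum_g\pi_g+\sum_g\pi_g\frac{\one[g\subseteq A]}{p_g}\ \ge\ \frac12
\]
with respect to $P_0$, where the sums are over the good teams of $r$. Define
\[
f_g=\frac{\zeta_g\,\one[g\subseteq A]}{256\rho\,p_g\,D(A)}.
\]
Then $\E f_g=\zeta_g/(256\rho)$ and $f_g\le1/(128\rho)$. The lower bound on $\pi_g$ shows that the $f_g$ of room $r$ always sum to at most $c$.

\emph{Removing conflicts.} Fix a good team $g$ of $r$, and reweight the probability measure by $f_g/\E f_g$. Now $A$ has law $P_0$ conditioned on $g\subseteq A$. The other rooms are unaffected and remain independent. We bound three bad events under this measure.

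(i) \emph{Another room accepts a member of $g$.} A member applies to at most $T$ rooms, so coins accept her with probability at most $1/T\le\ell^{-5}$. Her teams have total length at most $d\theta$ and lie in rooms of size at least $\theta$. So points accept her with probability at most $1/(4\rho)$. As $d\le2\ell$, the event has probability $o(1)$.

(ii) \emph{Room $r$ accepts more than $c$ persons.} It accepts at most $|A|+d$ persons, and this number has mean at most $2d+\sum_up_u$, summed over its applicants. An applicant with level $\theta$ and kept total $a_u$ in $r$ satisfies
\begin{equation}\label{eq:pu}
p_u\le\frac{\ell a_u}{\theta T}\le\frac{a_u}{\theta\ell^4}.
\end{equation}
By~\eqref{eq:range}, $\eta d\kappa_r/(64c)\le\theta\le\kappa_r$. This gives $d\le64c/\eta$. With $\sum_ua_u\le2B\kappa_r$, it also gives $\sum_up_u\le128\rho c/(\eta\ell^4)$. The mean is thus $o(1)c$, and the event has probability $o(1)$.

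(iii) \emph{The $f_{g'}$ of the good teams in the row of $g$ sum to more than $1$.} A team $g'$ in another room keeps its mean $\zeta_{g'}/(256\rho)$. A team $g'\ne g$ in the same room belongs to the same entry, so it is disjoint from $g$. As $D\ge1/2$, its mean is at most $2\zeta_{g'}/(256\rho)$. The $\zeta_{g'}$ in the row sum to at most $2B/d=2\rho$. So the sum has mean at most $1/(128\rho)+1/64$, and the event has probability at most $1/32$.

Return to the original measure, and set $f_g$ to zero whenever one of its bad events occurs. This keeps at least half of $\E f_g$. If $f_g$ remains positive for a team of $(y,\mu,r)$, then all $d$ members are anchors of $r$. Each has weight $\mu$ to $y$ and level at least $\eta d\mu$, so $r$ supports $y$ at $t=d\mu$. For each $t$, the remaining $f_g$ with $d\mu=t$ thus form a feasible fractional assignment to supporting rooms. By integrality of bipartite matching,
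\[
\E\sum_tt\,\nu_t(Y)\ge\sum_{g\text{ good}}\frac{d\mu\zeta_g}{512\rho}=\frac{G}{512\rho}.
\]

\emph{Conclusion.} The point $\xi_r$ adds at most $d$ anchors, each of level at most $\kappa_r$. With~\eqref{eq:pu} and~\eqref{eq:sizes}, this gives $\E\Lambda\le\Gamma/\ell^4+2\val/\rho$. Remove the conditioning, and combine Lemma~\ref{lem:guest} with~\eqref{eq:good} and $\rho/\eta\lesssim\lambda$. We obtain
\[
\E H'\lesssim\rho\,\ALG_3(d)+o(1)\,\E\Gamma+\E\,\Err .
\]
Lemma~\ref{lem:bids} now gives the claim.
\end{proof}

\subsection{The Combined Algorithm}
\textsc{Alg4} runs \textsc{Alg1}, \textsc{Alg2} or \textsc{Alg3}$(d)$, each with probability $1/3$, where $d$ is uniform in $\{1,2,4,\dots,2^\lambda\}$.

\begin{theorem}\label{thm:main}
For all $m,c\ge2$ and non-negative utilities, there is an $O(\log m\,(\log\log m)^4)$-competitive algorithm for roommate matching with no rejections. It solves one offline instance and otherwise uses polynomially many arithmetic operations.
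\end{theorem}
\begin{proof}
Lemmas~\ref{lem:classes}, \ref{lem:alg2}, \ref{lem:dichotomy} and~\ref{lem:alg3} give
\[
\E\,\val\lesssim\rho\,\Star+\rho\lambda\,\ALG_2+\rho\sum_d\ALG_3(d)+\lambda\,\E\,\Err .
\]
We have $\lambda\,\Err\lesssim\val/C_0+\ell\lambda W/m$. For large enough $C_0$, the first of these terms is absorbed by the left side. Lemma~\ref{lem:star} then yields
\[
\OPT\le4\,\E\,\val\lesssim\rho\lambda\,\ALG_4,
\]
and $\rho\lambda=O(\ell\lambda^4)$. Lemma~\ref{lem:relax} removes the rejections and restores the room valuations.

The only offline instance solved is the one defining $\sigma$. The plan has at most $\ell+1$ visits per person, and a visit involves at most $m|Y|$ entries. The codes and corrections are never computed.
\end{proof}

The proof uses the optimality of $\sigma$ only in the inequality $\E\,\val\ge\OPT/4$. Running an offline $\alpha$-approximation algorithm on $X\cup Y$, listed in order of keys, therefore gives the ratio $O(\alpha\log m\,(\log\log m)^4)$.

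\section{Conclusion}
For equal rooms and non-negative additive utilities, we have shown
\[
\min\Big\{c,\frac{\log m}{\log\log m}\Big\}\ \lesssim\ R(m,c)\ \lesssim\ \min\big\{c,\ \log m\,(\log\log m)^4\big\}.
\]
The cost of deciding online thus grows linearly with the room size until rooms hold roughly $\log m$ persons. Beyond that point it grows by at most a power of $\log\log m$.

We have not determined the correct power of $\log\log m$. Our constants are large, and they do not improve the ratio $7.96$ for two beds. Our algorithms are also not designed to be truthful. Following the question of Goyal~\cite{Goyal} on incentives, it would be interesting to know whether a truthful mechanism can attain a ratio polylogarithmic in $m$.

\end{document}
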